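# Tail symmetry by median bias correction: nuisance parameters and the exact order of accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the log-likelihood ratio at the median of the maximum likelihood estimator gives confidence intervals with nearly equal tails. De Blasi and Schweder bounded the asymmetry by $O_p(n^{-3/2})$ in one-dimensional exponential families and conjectured the same bound with nuisance parameters. We prove the conjecture, identify the leading error term, and bound the relative error into the large deviation range. In one dimension we find the exact order for every continuous family. Apart from isolated parameter values it is $n^{-3/2}$, with three exceptions. The error vanishes in the normal family, and it has order $n^{-5/2}$ in the Tweedie family of power $9(13+\sqrt{41})/32$ and in one further infinitely divisible type. We also prove third-order tail symmetry in curved exponential families with estimated nuisance parameters.

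## 1. Introduction

A confidence curve displays the confidence intervals for a scalar parameter $\theta$ at all levels at once (Birnbaum, 1961; Schweder and Hjort, 2016). It is *tail-symmetric* if each interval is as likely to miss $\theta$ on the left as on the right. The endpoints are then the quantiles of a confidence distribution. For a normal mean, the probability transform of the log-likelihood ratio $w(\theta)$ is such a curve. In most models, however, its two tails differ by a term of order $n^{-1/2}$. Schweder (2007) proposed to replace $w(\theta)$ by $w^*(\theta)=w(b(\theta))$, where $b(\theta)$ is the median of the maximum likelihood estimator $\hat\theta$.

De Blasi and Schweder (2018, Theorem 2) compared the resulting distribution estimator $H^*(\theta)$ with the exact confidence distribution $C(\theta)$. For continuous one-dimensional exponential families they showed that $H^*-C=O_p(n^{-3/2})$ in the normal deviation range. They conjectured that third-order tail symmetry, and second-order accuracy of the chi-squared approximation to $w^*$, hold for the profile likelihood of a linear function or a ratio of canonical parameters. A numerical example in the normal transformation family also led them to suggest that the rate there might be conservative.

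We prove both parts of the conjecture, with the leading error terms and with relative error bounds that cover exponentially small tail probabilities. We then settle the exact order in one dimension. The coefficient of $n^{-3/2}$ vanishes identically only for the normal family and for two exceptional types, in which the order is $n^{-5/2}$. Finally, we show that third-order tail symmetry needs neither a sufficient $\hat\theta$ nor an exact conditional distribution.

Other third-order methods are well established. They include the modified directed likelihood (Barndorff-Nielsen, 1986), conditional saddlepoint approximations (Skovgaard, 1987), and simulation of the directed likelihood at the constrained estimate (DiCiccio, Martin and Stern, 2001; DiCiccio and Young, 2008). These results do not concern $w^*$, but we borrow their tools. In particular we use the saddlepoint density (Daniels, 1954; Barndorff-Nielsen and Cox, 1979) and integrate it on the scale of the directed likelihood (Lugannani and Rice, 1980). The median bias reductions of Kenne Pagui, Salvan and Sartori (2017) and Benussi et al. (2026) give third-order centring of point estimators, which corresponds to tail symmetry at confidence level zero.

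The closest work to our classification concerns the uncorrected likelihood ratio. Bar-Lev, Bshouty and Letac (2002) used a differential equation for the variance function to find the families in which its test is uniformly most powerful unbiased. Bar-Lev and Hoessly (2026) derived another such equation as a necessary condition for exactly equal tails, and showed that equal tails along an unbounded sequence of sample sizes force normality. Median correction leads to a different equation, and we find all the continuous families that solve it.

Section 2 fixes the notation. Section 3 treats full exponential families, Section 4 gives the classification, and Section 5 treats curved families. Section 6 contains remarks and an example. The longer calculations and a technical lemma are in the Appendix.

## 2. Confidence curves from the profile likelihood

Let $X_1,\dots,X_n$ be independent with density $\exp\{\eta^\top T(x)-\psi(\eta)\}$ with respect to some measure, and let $\mathcal N\subset\mathbb R^p$ be the interior of the natural parameter space $\{\psi<\infty\}$. We assume throughout that the family is *continuous*, meaning that $T(X_1)+\dots+T(X_{n_0})$ has a Lebesgue density for some $n_0$. This density need not be bounded or smooth. Put
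$$Y=n^{-1}\sum_{i=1}^n T(X_i),\qquad \ell(\eta;y)=\eta^\top y-\psi(\eta),\qquad I(y;\eta)=\ell(\hat\eta;y)-\ell(\eta;y),$$
where $\hat\eta=(\psi')^{-1}(y)$.

The model is a smooth embedding $(\theta,\lambda)\mapsto\eta(\theta,\lambda)$ of an open subset of $\mathbb R\times\mathbb R^{d-1}$ into $\mathcal N$, with $1\le d\le p$. The profile log-likelihood per observation, the log-likelihood ratio and the directed likelihood are
$$\ell_P(\theta)=\sup_\lambda \ell(\eta(\theta,\lambda);Y),\qquad w(\theta)=2n\{\sup\ell_P-\ell_P(\theta)\},\qquad r(\theta)=\operatorname{sign}(\hat\theta-\theta)\,w(\theta)^{1/2}.$$
We write $\eta_0=\eta(\theta,\lambda)$ for the true value and $\mu=\psi'(\eta_0)$.

For $(\theta',Y)$ near $(\theta,\mu)$, strict concavity of $\ell$ confines the overall maximizer, and the maximizer at fixed $\theta'$, to a small neighbourhood of $\eta_0$. There they are unique and smooth by the implicit function theorem. Since $\ell_P$ has a nondegenerate maximum, Taylor's formula gives
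$$r(\theta')=n^{1/2}(\hat\theta-\theta')\,J(\theta',Y)^{1/2},\tag{1}$$
with $J$ smooth, positive and free of $n$. Where a maximizer fails to exist or to be unique, the estimator may be any measurable function of $Y$. When $p=1$ and $\theta=\eta$, we take $\hat\theta\in[-\infty,\infty]$ nondecreasing in $Y$.

In Sections 3 and 4 the family is full and $\lambda=(\eta_2,\dots,\eta_p)$. After a linear change of coordinates, the two cases of the conjecture are:

- $\theta=\eta_1$, with $S=(Y_2,\dots,Y_p)$;
- $\theta=\eta_1/\eta_2$ and $\eta_2\neq0$, with $S=(\theta Y_1+Y_2,Y_3,\dots,Y_p)$.

In both cases the law of $Y$ given $S$ is free of $\lambda$. Under this conditional law, let $G(\cdot\,;\theta)$ be the distribution function of $\hat\theta$, let $b(\theta)$ be a median of $\hat\theta$, and let $F^*(\cdot\,;\theta)$ be the distribution function of $w^*(\theta)=w(b(\theta))$. Define
$$C(\theta)=1-G(\hat\theta;\theta),\qquad cc^*(\theta)=F^*(w^*(\theta);\theta),\qquad H^*(\theta)=\tfrac12\{1-\operatorname{sign}(\hat\theta-b(\theta))\,cc^*(\theta)\}.\tag{2}$$
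For $p=1$ there is no conditioning, and these are the quantities of De Blasi and Schweder. They are invariant under increasing reparametrization, so the canonical and the mean value parameter give the same results.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q$ for the $\chi^2_1$ distribution function. "Exponentially small" means $O(e^{-cn})$ for some $c>0$. All $O(\cdot)$ bounds are deterministic.

## 3. Full exponential family

*3.1 Tail symmetry.* Let $R=r(b(\theta))$, so that $w^*(\theta)=R^2$.

**Theorem 1.** *Let $\theta$ be a canonical parameter, or a ratio of two canonical parameters, in a continuous exponential family. There are $\epsilon>0$, smooth functions $B(s)$ and $\Gamma(s)$, and sets $\mathcal S_n$ with $\mathrm P(S\notin\mathcal S_n)$ exponentially small, such that*
$$H^*(\theta)-C(\theta)=-\frac{\phi(R)}{n^{3/2}}\Big\{\Gamma(S)R^2+O\Big(\frac{1+R^4}{n}\Big)\Big\},\tag{3}$$
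$$1-cc^*(\theta)=2\Phi(-|R|)+\frac{2\phi(R)}{n}\Big\{B(S)|R|+O\Big(\frac{1+|R|^3}{n}\Big)\Big\},\tag{4}$$
*uniformly over samples with $|Y-\mu|\le\epsilon$ and $S\in\mathcal S_n$. Over the same samples,*
$$\frac{|H^*-C|}{\min(C,1-C)}=O\Big(\frac{1+|R|^3}{n^{3/2}}\Big),\qquad \frac{1-cc^*}{1-Q(w^*)}=1+O\Big(\frac{1+R^2}{n}\Big).\tag{5}$$
*For $p=1$ the condition on $S$ is void.*

The excluded samples have exponentially small probability, so (3) and (4) prove the two parts of the conjecture. The bound of De Blasi and Schweder follows from the case $p=1$ with $R$ bounded. By (5), the relative error tends to zero whenever $R=o(n^{1/2})$. By (3), this range cannot be enlarged when $\Gamma\ne0$.

**Proof.** *Step 1: the conditional density.* Put $x=\hat\theta-\theta$. The lines $\{S=s\}$ are parallel to the gradient $v$ of $\theta$, as a function of $\eta$, at $\eta_0$. The derivative of $\hat\theta$ along $v$ at $\mu$ is $v^\top\psi''(\eta_0)^{-1}v>0$. Hence $(x,s)$ are smooth coordinates near $\mu$. We work on a small box in these coordinates, with $|x|\le\delta$, and suppress $s$ in the notation.

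By (1), $\rho(\beta,x)=n^{-1/2}r(\theta+\beta)$ is smooth, with $\rho(\beta,\beta)=0$ and $\partial_x\rho>0$. Moreover
$$I(y;\eta_0)=\tfrac12\rho(0,x)^2+\{\ell_P(\theta)-\ell(\eta_0;y)\},$$
and the term in braces depends on $s$ only.

Lemma 1 in the Appendix splits the law of $Y$ into a main part and a remainder of mass $O(e^{-cn})$. Given $S=s$, the main part has density proportional to
$$\exp\{-\tfrac n2\rho(0,x)^2+\tilde h_n(x)+O(n^{-3})\},\qquad |x|\le\delta,\tag{6}$$
where $\tilde h_n=\tilde h+h_1/n+h_2/n^2$ and $\tilde h=h_0+\log|\partial y/\partial(x,s)|$ are smooth. The conditional weight of the remainder has expectation $O(e^{-cn})$. By Markov's inequality, this weight is at most $e^{-cn/2}$ on a set $\mathcal S_n$ of probability $1-O(e^{-cn/2})$. From now on probabilities are conditional on $S=s\in\mathcal S_n$, and all bounds are uniform in $s$.

*Step 2: the corrected scale.* In the variable $u=\rho(0,x)$, the density (6) is proportional to $e^{-nu^2/2}\{1+O(|u|+n^{-3})\}$. Hence
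$$G(\theta+x;\theta)=\Phi(n^{1/2}\rho(0,x))+O(n^{-1/2}),\qquad |x|\le\delta.$$
So, with $\beta=b(\theta)-\theta$, the quantity $\tau=n\beta$ is bounded.

Write $\rho(0,x)^2-\rho(\beta,x)^2=2\beta D(\beta,x)$. The function $D$ is smooth, and $D(0,x)=\ell_P'(\theta)$. Let $\xi_\beta$ be the inverse of $\rho(\beta,\cdot)$. Apart from an exponentially small mass, $n^{-1/2}R$ has, on a fixed interval $|u|\le\delta_1$, a density proportional to $\exp\{-nu^2/2+A_n(u)+O(n^{-3})\}$, where
$$A_n=\tilde h_n(\xi_\beta)+\log\xi_\beta'-\tau D(\beta,\xi_\beta)+\text{const},\qquad A_n(0)=0.$$
Since $\beta=O(1/n)$,
$$A_n=L-\tau M+O(1/n),\tag{7}$$
and the same holds for each derivative. Here $L=\tilde h(\xi_0)+\log\xi_0'+\text{const}$ with $L(0)=0$, and
$$M(u)=D(0,\xi_0(u))=-u\,\partial_\beta\rho(0,\xi_0(u)).$$
By (1), $M'(0)>0$. Let $q_{j,n}$ be the $j$th Taylor coefficient of $e^{A_n}$ at zero. It is bounded in $n$.

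*Step 3: the two tails.* Let $P_\pm(z)=\mathrm P(\pm R>z)$ for $0\le z\le\epsilon_1n^{1/2}$. Choose $\epsilon_1<\delta_1$ so small that all the exponentially small terms in this proof are $O(n^{-3}\phi(z))$. Then
$$P_\pm(z)=K_n\int_z^{\delta_1\sqrt n}\phi(t)\,e^{A_n(\pm t/\sqrt n)}\,dt+O(n^{-3}\phi(z)),\tag{8}$$
where normalization gives $K_n(1+q_{2,n}/n)=1+O(n^{-2})$. Expanding the even and odd parts of $e^{A_n}$ and integrating, we obtain
$$\tfrac12(P_++P_-)=\Phi(-z)+\phi(z)\Big\{\frac{q_{2,n}z}{n}+O\Big(\frac{1+z^3}{n^2}\Big)\Big\},\tag{9}$$
$$\tfrac12(P_+-P_-)=K_n\phi(z)\Big\{\frac{q_{1,n}}{n^{1/2}}+\frac{q_{3,n}(z^2+2)}{n^{3/2}}+\frac{q_{5,n}(z^4+4z^2+8)}{n^{5/2}}+O\Big(\frac{1+z^5}{n^3}\Big)\Big\}.\tag{10}$$

Because $b(\theta)$ is a median, the left side of (10) is exponentially small at $z=0$. Therefore
$$q_{1,n}n^{-1/2}+2q_{3,n}n^{-3/2}+8q_{5,n}n^{-5/2}=O(n^{-3}).$$
This removes the constant terms from (10). It also gives $A_n'(0)=q_{1,n}=O(1/n)$, so that $\tau=L'(0)/M'(0)+O(1/n)$ by (7). Hence $q_{j,n}=q_j+O(1/n)$, where $q_j$ is the $j$th Taylor coefficient of $e^A$ and
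$$A=L-\frac{L'(0)}{M'(0)}\,M.\tag{11}$$

*Step 4: conclusion.* Choose $\epsilon$ so that, for large $n$, $|Y-\mu|\le\epsilon$ places $Y$ in the box and gives $|R|\le\epsilon_1n^{1/2}$. In the box, $R$ increases with $\hat\theta$. Evaluate $P_\pm$ at $z=|R|$. Up to exponentially small terms, $1-cc^*=P_++P_-$, while $C=P_+$ if $R\ge0$ and $1-C=P_-$ if $R<0$. In both cases $H^*-C=-\frac12(P_+-P_-)$, so
$$H^*-C=-K_n\phi(R)\Big\{\frac{q_{3,n}R^2}{n^{3/2}}+\frac{q_{5,n}(R^4+4R^2)}{n^{5/2}}+O\Big(\frac{1+|R|^5}{n^3}\Big)\Big\}.\tag{12}$$
Since $|R|=O(n^{1/2})$, (12) and (9) give (3) and (4) with $\Gamma=q_3$ and $B=q_2$. Finally, (8) bounds $P_\pm(z)$ above and below by positive multiples of $\phi(z)/(1+z)$, which yields (5). $\square$

*3.2 The error constants.* Equation (11) determines $B$ and $\Gamma$ in both cases of Theorem 1. For $\theta=\eta_1$ they have a short form. Let $\hat\lambda_\theta$ be the constrained estimate and, for fixed $s$, put
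$$\psi_s(\theta)=\inf_\lambda\{\psi(\theta,\lambda)-\lambda^\top s\},\qquad V=\psi_s'',\qquad N(\theta)=-\tfrac12\log\det\psi_{\lambda\lambda}(\theta,\hat\lambda_\theta).$$
A dot denotes the operator $V^{-1/2}\,d/d\theta$, and $\gamma=\dot V/(2V)$.

**Theorem 2.** *For $\theta=\eta_1$, the constants in Theorem 1 are*
$$\begin{aligned}B&=\tfrac5{36}\gamma^2-\tfrac14\dot\gamma+\tfrac12(\ddot N-\gamma\dot N),\\ \Gamma&=\tfrac4{405}\gamma^3+\tfrac19\gamma\dot\gamma-\tfrac1{10}\ddot\gamma+\tfrac16(\dddot N-\gamma\ddot N-\dot\gamma\dot N).\end{aligned}\tag{13}$$

The calculation is in the Appendix. For $p=1$ we have $V=\psi''$, $N=0$ and $\gamma=\rho_3/2$, where $\rho_j=\psi^{(j)}/V^{j/2}$ are the standardized cumulants of $T(X_1)$. Since $\dot\rho_j=\rho_{j+1}-\frac j2\rho_3\rho_j$, (13) becomes
$$\Gamma=-\tfrac1{20}\rho_5+\tfrac5{18}\rho_3\rho_4-\tfrac{43}{162}\rho_3^3.$$

## 4. One-dimensional exponential family

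Let $p=1$ and $\theta=\eta$. We now regard $\Gamma$ as a function of $\theta$ and measure the asymmetry by
$$\Delta_n(\theta)=\sup_Y|H^*(\theta)-C(\theta)|.$$
The exceptional families are described by the constants
$$k_\pm=\frac{5\pm\sqrt{41}}{18},\qquad \alpha_0=\frac{2k_+}{1+k_+}\approx0.776,\qquad \sigma_1=\frac2{1+k_-},\qquad \sigma_2=\sigma_1(k_+-k_-).$$

**Definition 1.** A family is of *type I* if, up to an affine transformation of $T$, it is generated by the positive stable law of index $\alpha_0$. It is of *type II* if, up to an affine transformation of $T$, it is generated by a law with characteristic function
$$\exp\Big\{-a\int_0^\omega(\omega-v)\,\zeta(v)^{-\sigma_1}dv\Big\},\qquad a>0,\tag{14}$$
where $\zeta''=\zeta^{-1-\sigma_2}$, $\zeta(0)=1$ and $\zeta'(0)=0$.

Type I is the Tweedie family with variance proportional to the power
$$\nu_0=\frac{2}{1-k_+}=\frac{9(13+\sqrt{41})}{32}\approx5.457$$
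of the mean. We show in the proof below that (14) defines a symmetric infinitely divisible law with a density and exponential moments near zero.

**Theorem 3.** *In every continuous one-dimensional exponential family,*
$$\lim_{n\to\infty}n^{3/2}\Delta_n(\theta)=(2/\pi)^{1/2}e^{-1}|\Gamma(\theta)|,\qquad\theta\in\mathcal N,\tag{15}$$
*and exactly one of the following holds.*

1. *The statistic $T(X_1)$ is normal, and $\Delta_n\equiv0$.*
2. *The family is of type I or II. Then $\Delta_n(\theta)=O(n^{-5/2})$ for all $\theta$, and $\liminf n^{5/2}\Delta_n(\theta)>0$ except at isolated values of $\theta$.*
3. *The limit (15) is positive except at isolated values of $\theta$.*

*Families of both types exist. They are steep, but their natural parameter spaces are not open.*

Thus the rate of De Blasi and Schweder is exact in every non-normal continuous family with an open natural parameter space.

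The proof is in the Appendix. The condition $\Gamma\equiv0$ is a differential equation with two explicit first integrals. Its solutions fall into three classes besides the normal one. One class forces an atom, and the other two are types I and II. An argument modulo 7 then shows that the next coefficient in (12) does not vanish.

## 5. Curved exponential family

Consider now the general model of Section 2. It covers curved families, and it covers any smooth scalar component of a parametrization of a full family. An exact confidence distribution is typically unavailable, so we estimate the nuisance parameter.

Let $b(\theta\mid\lambda)$ be the smallest median of $\hat\theta$ under $(\theta,\lambda)$. Let $F^*(\cdot\,;\theta,\lambda)$ be the distribution function of $w(b(\theta\mid\lambda))$ under the same value. Both are unconditional. Put $\hat b=b(\theta\mid\hat\lambda_\theta)$ and
$$\hat H^*(\theta)=\tfrac12\big\{1-\operatorname{sign}(\hat\theta-\hat b)\,F^*(w(\hat b);\theta,\hat\lambda_\theta)\big\}.$$
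This is the procedure in the closing example of De Blasi and Schweder, except that we insert the constrained estimate, following DiCiccio, Martin and Stern (2001). It requires no ancillary statistic and only one level of simulation.

**Theorem 4.** *In a smoothly embedded submodel of a continuous exponential family, for every $(\theta,\lambda)$,*
$$\sup_{0<\alpha<1}\big|\mathrm P(\hat H^*(\theta)\le\alpha;\theta,\lambda)-\alpha\big|=O(n^{-3/2}).$$

At level $1-\alpha$, each of the two one-sided errors therefore has probability $\alpha/2+O(n^{-3/2})$. The proof, given in the Appendix, replaces conditioning by Laplace integration over the level sets of $r(\theta)$.

## 6. Discussion

Median correction removes the linear term from the log-density of $R$. The quadratic term affects both tails equally, so the asymmetry comes from the cubic term. The quadratic term acts as a Bartlett factor: by (9), the conditional distribution function of $w^*/(1+2B/n)$ is $Q+O(n^{-2})$.

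The order $n^{-3/2}$ is also attained in the normal transformation example of De Blasi and Schweder. There $C=\Phi(-Z)$ with $Z$ standard normal, and $w^*=x^2+2ax-2\log(1+ax)$ with $x=Z/(1-a^2)$. For bounded $Z$, the other point with the same value of $w^*$ is $-Z+\frac23a^3Z^2+O(a^4)$. Hence $H^*-C=\frac13a^3Z^2\phi(Z)+O(a^4)$, and the acceleration $a$ is of order $n^{-1/2}$.

Our results are for fixed dimension. They do not cover lattice data or models outside the curved exponential class, such as the generalized Pareto model in their closing example.

*Example.* For the variance of $N(0,\sigma^2)$ we have $\gamma=\sqrt2$, so $B=5/18$, $\Gamma=8\sqrt2/405$ and
$$\Delta_n\sim\frac{16}{405\,e\sqrt\pi}\,n^{-3/2}\approx0.0082\,n^{-3/2}.$$
At $n=10$ this is $2.6\times10^{-4}$, which accounts for the overlap of $H^*$ and $C$ in their Figure 1. If the mean is unknown, then $\dot N=-1/\sqrt2$. The constant $B$ rises to $7/9$, while $\Gamma$ is unchanged.

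## Appendix

**Proof of Theorem 2.** Here $\ell_P(\theta)=\theta y_1-\psi_s(\theta)$ and $y_1=\psi_s'(\hat\theta)$. Parametrize the line $\{S=s\}$ by $t=\int_\theta^{\hat\theta}V^{1/2}$, so that the dot is $d/dt$. Since $dy_1=V^{1/2}dt$ and $\det\psi''=Ve^{-2N}$, we have $e^{h_0}dy_1=e^Ndt$. With $u=\rho(0,x)$, put
$$g=u\,\frac{du}{dt}=(\hat\theta-\theta)V(\hat\theta)^{1/2},\qquad m=V(\theta)^{-1/2}\{y_1-\psi_s'(\theta)\}.$$
Both vanish at $t=0$ with derivative one, and $M$ is a multiple of $m$. Thus (11) reads
$$A=\log(u/g)+N(\hat\theta)-N(\theta)+\kappa m,\qquad \dot g=1+\gamma g,\qquad \ddot m=\gamma\dot m,\tag{16}$$
where $u^2=2\int_0^tg$ and the constant $\kappa$ is fixed by $A'(0)=0$. With all coefficients evaluated at $\theta$,
$$\begin{aligned}
g&=t+\tfrac12\gamma t^2+(\tfrac16\gamma^2+\tfrac13\dot\gamma)t^3+(\tfrac1{24}\gamma^3+\tfrac5{24}\gamma\dot\gamma+\tfrac18\ddot\gamma)t^4+O(t^5),\\
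\log(u/g)&=-\tfrac13\gamma t-(\tfrac1{36}\gamma^2+\tfrac14\dot\gamma)t^2+(\tfrac1{1620}\gamma^3-\tfrac1{36}\gamma\dot\gamma-\tfrac1{10}\ddot\gamma)t^3+O(t^4),\\
m&=t+\tfrac12\gamma t^2+\tfrac16(\gamma^2+\dot\gamma)t^3+O(t^4).
\end{aligned}$$
Hence $\kappa=\gamma/3-\dot N$ and $A=Bt^2+B_3t^3+O(t^4)$, with $B$ as in (13) and
$$B_3=\tfrac{91}{1620}\gamma^3+\tfrac1{36}\gamma\dot\gamma-\tfrac1{10}\ddot\gamma+\tfrac16\{\dddot N-(\gamma^2+\dot\gamma)\dot N\}.$$
Finally $t=u-\gamma u^2/6+O(u^3)$. So $q_2=B$ and $q_3=B_3-\gamma B/3$, which is (13). $\square$

**Proof of Theorem 3.** *Step 1: reduction to $\Gamma$ and $q_5$.* The function $w(b(\theta))$ is convex in $Y$ and vanishes where $\hat\theta=b(\theta)$. Hence $H^*$, like $C$, is nonincreasing in $Y$. By (8), both are exponentially close to 1 at $Y=\mu-\epsilon$ and to 0 at $Y=\mu+\epsilon$. So we may restrict the supremum to $|Y-\mu|\le\epsilon$. Now (15) follows from (3), because $z^2\phi(z)$ has maximum $(2/\pi)^{1/2}e^{-1}$.

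If $\Gamma(\theta)=0$, then (3) gives $\Delta_n(\theta)=O(n^{-5/2})$. For bounded $R$, (12) gives
$$n^{5/2}(H^*-C)=-\phi(R)(q_5R^4+d_nR^2)+o(1)$$
with a bounded sequence $d_n$. Comparing $R=1$ and $R=2$ shows that $\liminf n^{5/2}\Delta_n(\theta)>0$ whenever $q_5(\theta)\neq0$.

Both $\Gamma$ and $q_5$ are analytic on $\mathcal N$. If $V$ is constant, the family is normal and $\Delta_n=0$ by symmetry. For nonconstant $V$ it remains to show that $\Gamma\equiv0$ exactly for types I and II, and that then $q_5\not\equiv0$.

*Step 2: first integrals.* Since $k_++k_-=5/9$ and $k_+k_-=-4/81$, the equation $\Gamma\equiv0$ is
$$\ddot\gamma=2(k_++k_-)\gamma\dot\gamma-2k_+k_-\gamma^3.\tag{17}$$
It says that the dot derivative of $\dot\gamma-k_\mp\gamma^2$ is $2k_\pm\gamma(\dot\gamma-k_\mp\gamma^2)$. As $\dot V=2\gamma V$, each $\dot\gamma-k_\mp\gamma^2$ is a constant multiple of $V^{k_\pm}$. Thus, for some constants $a_\pm$,
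$$\gamma^2=a_+V^{k_+}+a_-V^{k_-},\qquad \dot\gamma=k_+a_+V^{k_+}+k_-a_-V^{k_-}.\tag{18}$$
In terms of $\theta$, the first equation is
$$(V')^2=4\big(a_+V^{3+k_+}+a_-V^{3+k_-}\big).\tag{19}$$
Conversely, (19) implies (18) and (17) by differentiation, because the zeros of $\gamma$ are isolated.

Differentiating (19) also gives a second-order equation for $V$, whose solutions are analytic as long as $0<V<\infty$. A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of the transform (Widder, 1941, Chapter II, Theorem 5b). Hence $\mathcal N$ is the maximal interval of existence of $V$.

*Step 3: the three cases.* Suppose $a_->0$. The right side of (19) is positive exactly on an interval $(0,V_*)$, where $V_*$ is infinite or a simple zero. So the maximal solution tends to zero at one end of $\mathcal N$, which after a reflection is the left end. There $V'\sim2a_-^{1/2}V^{(3+k_-)/2}$. It follows that the end is $-\infty$ and that $V\sim c|\theta|^{-\sigma_1}$.

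Now $k_-<0$ gives $\sigma_1>2$. Integrating twice, we find $x_0$ such that $\psi(\theta)-x_0\theta$ has a finite limit as $\theta\to-\infty$. The integral of $e^{\theta(T-x_0)}$ then has a finite positive limit. This forces an atom of $T$ at $x_0$, contrary to continuity.

Suppose $a_-=0$. Then $a_+>0$, and $V=c|\theta-\theta_1|^{\alpha_0-2}$ on a half-line. After a reflection and a shift, $\psi$ is $-c'(-\theta)^{\alpha_0}$ plus an affine function. These are exactly the families of type I.

Suppose $a_-<0$. Then $a_+>0$, and $V$ attains its minimum at the simple positive zero of the right side of (19). Up to a shift of $\theta$, it is determined by $(a_+,a_-)$. Since $V$ determines the family up to translation, it suffices to show that type II families exist and realize exactly these pairs.

*Step 4: existence of type II.* Put $\mathcal Kf(\omega)=\int_0^\omega(\omega-v)f(v)\,dv$. If $f$ is the characteristic function of a symmetric law $\Lambda$, then
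$$\mathcal Kf(\omega)=\int\frac{1-\cos\omega x}{x^2}\,\Lambda(dx).$$
By the Lévy–Khinchine formula, $e^{-a\mathcal Kf}$ is an infinitely divisible characteristic function for each $a>0$. Mixing over $a$ with a gamma law shows that $(1+\mathcal Kf)^{-\sigma}$ is a real characteristic function for each $\sigma>0$.

Define $\zeta_0=1$ and $\zeta_{j+1}=1+\mathcal K(\zeta_j^{-1-\sigma_2})$. By induction, every negative power of $\zeta_j$ is a real characteristic function. Since $z^{-1-\sigma_2}$ is Lipschitz on $[1,\infty)$, these Picard iterates converge to $\zeta$ locally uniformly. By Lévy's continuity theorem $W=\zeta^{-\sigma_1}$ is a characteristic function, and therefore so is (14).

Since $W>0$, (14) decays exponentially, so its law has a density. Since (14) is analytic near zero, the law has exponential moments near zero, and $V(\theta)=aW(i\theta)$ there. From $(\zeta')^2=(2/\sigma_2)(1-\zeta^{-\sigma_2})$ we get
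$$(W')^2=\frac{2\sigma_1^2}{\sigma_2}\big(W^{3+k_-}-W^{3+k_+}\big).$$
Hence $V$ satisfies (19) with $a_+>0>a_-$, first near zero and then on $\mathcal N$ by analyticity. Changing $a$ and the scale of $T$ replaces $V(\theta)$ by $c_1V(c_2\theta)$ with arbitrary $c_1,c_2>0$. This multiplies $a_\pm$ by $c_2^2c_1^{-1-k_\pm}$, so every pair with these signs occurs.

In both types $\mathcal N$ has a finite endpoint. At each such endpoint $\theta_1$, (19) gives $V\sim c|\theta-\theta_1|^{\alpha_0-2}$. As $0<\alpha_0<1$, $|\psi'|$ tends to infinity there while $\psi$ stays bounded. So the family is steep, and $\psi(\theta_1)<\infty$ by Fatou's lemma.

*Step 5: $q_5$ does not vanish identically.* By (16), $q_5$ is a universal polynomial in $\gamma$ and its dot derivatives. Rescaling $t$ shows that it is homogeneous of degree five when the $j$th derivative has weight $j+1$. Equation (17) eliminates the derivatives of order two and higher. Hence, where $\gamma\ne0$,
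$$q_5=\gamma^5\,\Pi(\dot\gamma/\gamma^2)$$
for one polynomial $\Pi$ common to both types. By (18), $\dot\gamma/\gamma^2$ equals $k_+$ in type I and tends to $k_+$ as $V\to\infty$ in type II. It therefore suffices to prove $\Pi(k_+)\neq0$, that is, to check $q_5\ne0$ at one point of one type I family.

Take the variance function $y^\nu$ at mean one, and write $y=1+v$. With $(\nu)_j=\nu(\nu+1)\cdots(\nu+j-1)$,
$$u^2=v^2\,\Omega(v),\qquad \Omega(v)=\sum_{j\ge0}\frac{2(\nu)_j}{(j+2)!}(-v)^j.$$
Equation (16) gives $e^Adu=(1+v)^{-\nu/2}e^{\nu v/6}dv$. Since $q_5$ is the residue of $u^{-6}e^Adu$ at zero, it is the coefficient of $v^5$ in
$$(1+v)^{-\nu/2}\,e^{\nu v/6}\,\Omega(v)^{-3}.$$

This coefficient is a polynomial in $\nu$ over the rationals. The only denominator divisible by 7 comes from the term $j=5$ of $\Omega$, which contributes $6(\nu)_5/7!=(\nu)_5/840$. So the coefficients of $840q_5$ have denominators prime to 7, and
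$$840\,q_5\equiv\nu(\nu+1)(\nu+2)(\nu+3)(\nu+4)\pmod 7.$$

The minimal polynomial of $\nu_0$ is $16\nu^2-117\nu+162$. If $q_5$ vanished at $\nu_0$, this quadratic would divide $840q_5$. It would also do so modulo 7, since 16 is prime to 7. But its discriminant is $3321\equiv3$, which is not a square modulo 7. It is therefore irreducible modulo 7 and cannot divide a product of linear factors. $\square$

**Proof of Theorem 4.** Fix $\theta$, and let $\lambda$ range over a small neighbourhood of its true value. All bounds are uniform in $\lambda$.

*Step 1: coordinates.* Let $a(y)\in\mathbb R^{p-d}$ be a submersion near $\mu$ that vanishes exactly on the manifold of means $\psi'(\eta(\theta',\lambda'))$. Put $u=n^{-1/2}r(\theta)$ and $v=(\hat\lambda_\theta,a)$. On that manifold, at $\theta'=\theta$, we have $u=0$, $\hat\lambda_\theta=\lambda'$ and $\partial u/\partial\theta'>0$. Hence $(u,v)$ are coordinates near $\mu$. We work on a small box in these coordinates, whose complement has exponentially small probability.

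We have $I(y;\eta(\theta,\lambda))=u^2/2+I_1(u,v)$, where
$$I_1=\{\ell(\hat\eta;y)-\ell_P(\hat\theta)\}+\{\ell_P(\theta)-\ell(\eta(\theta,\lambda);y)\}\ge0.$$
For every $u$, $I_1$ vanishes at $v_\lambda=(\lambda,0)$. Its Hessian in $v$ is positive definite on a small enough box, since the Hessian of $I$ is positive definite at its minimum.

*Step 2: a normal approximation.* Let $g(u,v)$ be smooth with uniformly bounded derivatives, and suppose that on the box
$$Z=n^{1/2}\{u-g(u,v)/n\}+O(n^{-3/2}).\tag{20}$$
Put $\tilde h=h_0+\log|\partial y/\partial(u,v)|$, and let $L_\lambda(u)$ be the value of $\tilde h-\frac12\log\det\partial_v^2I_1$ at $(u,v_\lambda)$. Let $c_1$ and $c_2$ be the Taylor coefficients of $u$ and $u^2$ in $L_\lambda(u)-u\,g(u,v_\lambda)$. We claim that, uniformly in $z$,
$$\mathrm P(Z\le z;\theta,\lambda)=\Phi\{(z-c_1n^{-1/2})(1-c_2/n)\}+O(n^{-3/2}).\tag{21}$$

To see this, change variable from $u$ to $\bar u=u-g/n$ in Lemma 1. The logarithm of the main density of $(\bar u,v)$ is, up to a constant,
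$$-n\bar u^2/2-nI_1+\tilde h-g\,(\bar u+\partial_uI_1)+\chi_n/n+O(n^{-3}).$$
All functions here are evaluated at $(\bar u,v)$, and $\chi_n$ has bounded derivatives. Since $\partial_uI_1=0$ at $v_\lambda$, Laplace's method in $v$ gives the marginal log-density
$$\text{const}-n\bar u^2/2+L_\lambda(\bar u)-\bar u\,g(\bar u,v_\lambda)+\bar\chi_n(\bar u)/n+O(n^{-2}),$$
with $\bar\chi_n$ uniformly Lipschitz. So, on a range $|z|\le\delta n^{1/2}$, the density of $n^{1/2}\bar u$ is proportional to
$$\exp\{-z^2/2+c_1zn^{-1/2}+c_2z^2/n\}\,\{1+O((1+|z|^3)n^{-3/2})\}.$$
Integration gives (21) for $n^{1/2}\bar u$. The remainder in (20) changes the result by $O(n^{-3/2})$.

*Step 3: median and calibration at fixed $\lambda$.* For bounded $\tau$, the statistic $r(\theta+\tau/n)$ has the form (20) with $g=\tau g_0$, where $g_0=-n^{-1/2}r'(\theta)$ is positive by (1). Put $\tau(\lambda)=L_\lambda'(0)/g_0(0,v_\lambda)$, a smooth function of $\lambda$. Taking $z=0$ in (21),
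$$\mathrm P(\hat\theta\le\theta+\tau/n;\theta,\lambda)=\Phi\big[n^{-1/2}g_0(0,v_\lambda)\{\tau-\tau(\lambda)\}\big]+O(n^{-3/2}).$$
Hence $b(\theta\mid\lambda)=\theta+\tau(\lambda)/n+O(n^{-2})$.

It follows that $r(b(\theta\mid\lambda))$ has the form (20) with $g=\tau(\lambda)g_0$. For this choice $c_1=0$, and $c_2$ is a smooth function $B(\lambda)$. By (21),
$$F^*(z^2;\theta,\lambda)=2\Phi\{|z|(1-B(\lambda)/n)\}-1+O(n^{-3/2}).$$

*Step 4: estimation of $\lambda$.* The bounds in Step 3 are uniform, so on a smaller box we may substitute $\hat\lambda_\theta$ for $\lambda$. This gives
$$\hat H^*(\theta)=\Phi(-Z)+O(n^{-3/2}),\qquad Z=r(\hat b)\{1-B(\hat\lambda_\theta)/n\}.$$
This $Z$ has the form (20) with $g=\tau(\hat\lambda_\theta)g_0+B(\hat\lambda_\theta)u$. At $v=v_\lambda$ we have $\hat\lambda_\theta=\lambda$, so $c_1=0$ and $c_2=B(\lambda)-B(\lambda)=0$. By (21), the distribution function of $Z$ is $\Phi+O(n^{-3/2})$, and the theorem follows. $\square$

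The last result is the classical saddlepoint expansion, in a form that needs only continuity of the family. The device of splitting off a bounded component is standard in local limit theory and goes back to Prokhorov (1952).

**Lemma 1.** *For every sufficiently small compact neighbourhood $\mathcal U$ of $\mu$, the following holds uniformly for $\eta$ in a neighbourhood of $\eta_0$. The law of $Y$ is the sum of a positive measure of exponentially small mass and a measure on $\mathcal U$ with density*
$$\Big(\frac n{2\pi}\Big)^{p/2}\exp\Big\{-nI(y;\eta)+h_0(y)+\frac{h_1(y)}n+\frac{h_2(y)}{n^2}+O(n^{-3})\Big\}.$$
*Here $h_0=-\frac12\log\det\psi''(\hat\eta)$, and $h_1$ and $h_2$ are smooth.*

**Proof.** Let $f_\eta$ be the density of $T(X_1)+\dots+T(X_{n_0})$. Choose a bounded set $E$ on which $f_{\eta_0}$ is bounded and which has probability at least $3/4$. For $\eta$ in a small closed ball $\mathcal N_1$ about $\eta_0$, the densities $f_\eta$ are uniformly bounded on $E$ and give it probability at least $1/2$.

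Form $l=\lfloor n/n_0\rfloor$ disjoint blocks of $n_0$ observations, and let $\mathcal E$ be the event that at least two block sums lie in $E$. Its complement has exponentially small probability, uniformly on $\mathcal N_1$.

Let $\varphi$ be the characteristic function of $T(X_1)$ under $\eta$. Write $\varphi^{n_0}=\varphi_1+\varphi_2$, where $\varphi_1$ is the Fourier transform of $f_\eta1_E$. Then $|\varphi_2|\le1/2$, and $\int|\varphi_1|^2$ is uniformly bounded by Plancherel's theorem. The law of $nY$ restricted to $\mathcal E$ has Fourier transform
$$\varphi^{\,n-ln_0}\{(\varphi_1+\varphi_2)^l-\varphi_2^l-l\varphi_1\varphi_2^{l-1}\}.$$
This differs from $\varphi^n$ by at most $\mathrm P(\mathcal E^c)$. By Taylor's formula its modulus is at most
$$l^2|\varphi_1|^2\max(1/2,|\varphi|^{n_0})^{l-2}.$$
For each $\delta>0$, the supremum of $|\varphi(\omega)|$ over $|\omega|\ge\delta$ and $\eta\in\mathcal N_1$ is less than one. This follows from the Riemann–Lebesgue lemma and the $L^1$-continuity of $\eta\mapsto f_\eta$. So the transform is integrable, and its integral over $|\omega|\ge\delta$ is exponentially small.

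Take $\mathcal U$ so small that $\hat\eta(\mathcal U)\subset\mathcal N_1$. By Fourier inversion, under the parameter $\hat\eta=\hat\eta(y)$ the restricted law has a continuous density, whose value at $ny$ is
$$(2\pi)^{-p}\int_{|\omega|\le\delta}\exp\big[n\{\psi(\hat\eta+i\omega)-\psi(\hat\eta)-i\omega^\top y\}\big]\,d\omega+O(e^{-cn}).$$
For small $\delta$ the exponent has real part at most $-cn|\omega|^2$. Rescale $\omega$ by $n^{-1/2}$ and expand. The odd terms integrate to zero, leaving
$$(2\pi n)^{-p/2}e^{h_0(y)}\{1+c_1(y)/n+c_2(y)/n^2+O(n^{-3})\}$$
uniformly on $\mathcal U$. The $c_j$ are polynomials in the derivatives of $\psi$ and the entries of $(\psi'')^{-1}$ at $\hat\eta$, so they are smooth.

The event $\mathcal E$ does not depend on the parameter. Passing from $\hat\eta$ to $\eta$ therefore multiplies the density at $ny$ by $e^{-nI(y;\eta)}$, and passing from $nY$ to $Y$ multiplies it by $n^p$. Finally, Chernoff's bound shows that $\mathrm P(Y\notin\mathcal U)$ is exponentially small, uniformly for $\eta$ near $\eta_0$. $\square$
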